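\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\overline{z}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{Eg}{Example}
\newtheorem{rmk}{Remark}

\title{\bf When Is Periodic Trading Optimal?\\ A Phase Transition in a Liquidation Game\\ with Major-Minor Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Periodic execution schedules are visible in market volume, although they invite front-running and are easy to randomize. We ask when a rational trader keeps them. We study a stationary, long-run version of the major-minor liquidation game of Chen, Wu, Xu and Zhang, with a constant-rate target. The major trader sends block orders, on average at most one per $\tau$ units of time, and pays no temporary impact. She commits to the law of her algorithm, which may randomize times and sizes in any history-dependent way. Minor traders observe her orders, forecast the next ones, and trade in a mean-field equilibrium. For all market parameters there is a critical tracking penalty $\phi_c(\tau)\in(0,\infty)$. Above it, the exactly periodic TWAP is the unique optimal algorithm. Below it, randomization beats every pre-announced schedule. We show that $\phi_c(\tau)$ has order $\tau$ for large $\tau$, and is asymptotic to an explicit multiple of $\tau^2$ for small $\tau$. Hence periodic trading is optimal at all sufficiently high frequencies, however strong the front-running. Below the threshold we solve the problem in the limit $\tau\to0$. The gaps between the orders of every asymptotically optimal algorithm become independent, and each consists of an explicit dead time followed by an exponential wait.
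\end{abstract}

\noindent{\bf Keywords}: Periodic trading; Randomized execution; Front-running; Mean-field game; Phase transition.

\section{Introduction}

\paragraph{Motivation.}
Trading activity has sharp periodic components at the scale of seconds and minutes \cite{HS,WZD}. There is evidence that they come from algorithms that repeat the same instruction at regular intervals \cite{WZD}. Chen, Wu, Xu and Zhang \cite{CWXZ} model the consequences of such behavior. They give a major trader a periodic target, and show that a continuum of minor traders front-runs her and lowers her profit.

The cause of the periodicity is left open, because the periodic target is an input of their model and the major trader has no private randomness. In practice she could blur her schedule with a random number generator. She also has a reason to do so, since predictable executions are more expensive \cite{Sag}. An explanation of periodic trading should therefore answer two questions. Why does a trader who expects to be front-run keep an exactly periodic schedule? If she gives it up, what should replace it?

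\paragraph{Our work and contributions.}
We answer these questions in a stationary version of the game of \cite{CWXZ}. The major trader has a constant-rate target, so no periodic signal is supplied. She sells in blocks without temporary impact, with an average gap of at least $\tau$. She commits to an \emph{algorithm}, meaning a joint law for the times and sizes of her orders. No Markov or renewal structure is assumed. The minor traders know this law and observe every order. Our results are as follows.

\begin{enumerate}
\item For all parameters there is a threshold $\phi_c(\tau)\in(0,\infty)$ for the major trader's tracking penalty $\phi_0$. If $\phi_0>\phi_c(\tau)$, then equal orders at equal intervals are the unique optimum among all randomized algorithms. If $\phi_0<\phi_c(\tau)$, then randomization beats every pre-announced schedule (Theorem~\ref{thm:transition}).
\item The threshold has order $\tau$ as $\tau\to\infty$, and
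\[
\phi_c(\tau)\sim\frac{\lambda\lambda_0\phi}{8a^2}\,\tau^2\qquad(\tau\to0).
\]
Here $\lambda_0,\lambda$ are the permanent impacts, and $a,\phi$ are the minor traders' temporary impact and risk penalty (Theorems~\ref{thm:transition} and~\ref{thm:sharp}). In any given market, periodic trading is thus optimal at high frequencies and suboptimal at low ones. If the cap on the frequency is replaced by a small fixed cost per order, both the periodicity and the period are endogenous (Corollary~\ref{cor:fixed}).
\item Below the threshold we solve the problem as $\tau\to0$. Put $d=(\phi_0/\phi_c)^{1/4}$ and hold it fixed. After each order the trader should pause for a time $d\tau$, and then wait an exponential time of mean $(1-d)\tau$. She saves the fraction $(1-d)^3(1+3d)$ of the cost of periodic trading. Every asymptotically optimal algorithm has this timing in the limit (Theorem~\ref{thm:melt}).
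\end{enumerate}

The difficulty is that the cost depends on conditional forecasts of future orders, and so is a nonlinear functional of the law of the algorithm. We make the forecast a state variable, and show that the trader in effect pays for the quadratic variation of its revisions. We then construct functions that certify optimality against all algorithms at once.

\paragraph{Related literature.} Two bodies of work are relevant.\vspace{.5em}

\noindent\underline{Liquidation games and order anticipation.}
Trading ahead of a large seller is studied in \cite{BP,CLV}. Our price model and objectives come from \cite{CWXZ}. In \cite{CWX}, a crowd of fast traders faces a large trader who trades at discrete dates, and \cite{CMN} studies a Stackelberg game between a slow and a fast trader. The minor traders' response in Proposition~\ref{prop:minor} has the form that is standard in linear-quadratic trading \cite{GP,BSV}. The closest results on randomization are \cite{HHL,YZ,XC}. There an informed trader in a Kyle model with a few fixed dates adds noise to the size of an order, and \cite{YZ,XC} find regions with pure and with mixed equilibria. Since the dates are fixed, these models cannot say whether they should be periodic. We know of no earlier result that optimizes over the random timing of orders against traders who forecast it.\vspace{.5em}

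\noindent\underline{Periodic and random timing.}
A choice between periodic timing and a constant hazard rate also arises for inspections \cite{VMS,BK}, and \cite{VMS} finds optimal policies that begin with a pause. The incentives and objectives there differ from ours. Equal spacing is known to minimize convex repulsive energies of points on a line \cite{Ven}. Proposition~\ref{prop:announced} is a result of this kind, with variable order sizes. The use of a forward-looking expectation as a state comes from dynamic contracting \cite{SS}. The certificate in Lemma~\ref{lem:cal} adapts the calibration method of the calculus of variations.

\paragraph{Organization and notations.}
Section~\ref{sec:game} defines the game, and Section~\ref{sec:eq} solves for the minor traders. Section~\ref{sec:main} states the main results. Section~\ref{sec:proofs} contains all proofs.

For a stationary process $\xi$ we write $\E[\xi]=\E[\xi_0]$ and $\|\xi\|=\E[\xi^2]^{1/2}$. We write $\E_t$ for conditional expectation given $\F_t$, and $x\vee y=\max(x,y)$. The value of a constant $C$ can change between occurrences.

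\section{Liquidation Game with Randomized Algorithms}\label{sec:game}

\subsection{The Major and Minor Traders}

Let $(\Omega,\F,(\F_t)_{t\in\R},\mathbb P)$ be a filtered probability space that satisfies the usual conditions and carries a measure-preserving flow which shifts the filtration. ``Stationary'' means compatible with this flow. The filtration represents public information.

The major trader's target inventory falls at a constant rate $r>0$. She sells blocks of sizes $s_k>0$ at times $\cdots<t_k<t_{k+1}<\cdots$. Her tracking error $X$, which is inventory minus target, satisfies
\begin{equation}\label{eq:X}
\dif X_t=r\dif t-\sum_k s_k\,\delta_{t_k}(\dif t).
\end{equation}
The gaps between orders are $\ell_k=t_{k+1}-t_k$.

\begin{defn}[Execution Algorithm]
An algorithm is a space as above, together with a stationary, adapted, c\`adl\`ag process $X$ of the form \eqref{eq:X}, such that $\|X\|<\infty$ and the expected number $n$ of orders per unit time is finite. It is \emph{$\tau$-admissible} if $n\le1/\tau$. It is \emph{pre-announced} if the whole path of $X$ is $\F_t$-measurable for every $t$.
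\end{defn}

The filtration is part of the algorithm, so the trader may also make announcements. If $\bar v$ is the average trading rate of the minor traders, the price follows
\[
\dif S_t=-\lambda_0\sum_k s_k\,\delta_{t_k}(\dif t)+\lambda\bar v_t\dif t+\sigma\dif W_t .
\]
The Brownian term does not affect expected costs. A minor trader with inventory $Q$ and trading rate $v$ has expected cost $\E[av^2+\phi Q^2]-\E\int_0^1Q_t\dif S_t$ per unit time. The constants $a,\phi,\phi_0,\lambda,\lambda_0$ are positive. Integration by parts gives the following problem.

\begin{problem}[Minor Traders]\label{pb:minor}
Given the algorithm and $\bar v$, minimize
\[
\E\big[av^2+\phi Q^2+\lambda_0(rQ+Xv)-\lambda Q\bar v\big]
\]
over stationary, adapted, square-integrable pairs $(Q,v)$ with $\dif Q_t=v_t\dif t$. An equilibrium is a minimizer with $v=\bar v$.
\end{problem}

A block trades at the average of the prices just before and just after it. The cost of the major trader's own permanent impact then does not depend on her schedule. What remains is her expected shortfall relative to the target, plus a tracking penalty.

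\begin{problem}[Major Trader]\label{pb:major}
Over all $\tau$-admissible algorithms, minimize
\[
J=-\lambda\,\E[X\bar v]+\phi_0\,\E[X^2],
\]
where $\bar v$ is the equilibrium of Problem~\ref{pb:minor} for that algorithm.
\end{problem}

\begin{rmk}
These are the objectives (2.6) and (2.7) of \cite{CWXZ}, taken per unit time and with $a_0=0$. We have replaced the finite horizon by a stationary regime, and the major trader's continuous trading by blocks. We have also replaced simultaneous moves by commitment to a law. This describes a program that runs long enough for others to learn its statistics. The realized random numbers stay private.
\end{rmk}

\subsection{Periodic and Randomized Algorithms}

\begin{Eg}[TWAP]
The algorithm $\mathrm{TWAP}(\tau)$ has $\ell_k=\tau$, $s_k=r\tau$ and $X_t=r(t-t_k-\tau/2)$ on $[t_k,t_{k+1})$. Its phase is uniform, which makes it stationary. It is the staircase strategy that serves as a periodic target in \cite[Example 3]{CWXZ}.
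\end{Eg}

The current value of $X$ determines the future of $\mathrm{TWAP}(\tau)$, so the choice of filtration does not affect its cost. Uniqueness statements below refer to the law of $X$.

\begin{Eg}[Dead-Time Algorithm]\label{eg:dead}
Let $d\in[0,1)$, $\rho\in(0,1]$ and $\zl=d^2/2-d$. The gaps are $\ell_k=\tau(d+(1-d)\mathcal E_k)$, with independent standard exponential variables $\mathcal E_k$. The sizes are
\[
s_k=r\tau+\rho\big(X_{t_k-}-r\tau(1+\zl)\big),
\]
that is, one lot plus a fraction $\rho$ of the backlog. The filtration is generated by $X$.
\end{Eg}

Section~\ref{sec:pf1} checks that this defines a $\tau$-admissible algorithm.

\section{The Equilibrium of the Minor Traders}\label{sec:eq}

Define $0<\alpha<\beta$ and $\gamma$ by
\[
\alpha\beta=\frac{\phi}{a},\qquad \beta-\alpha=\frac{\lambda}{2a},\qquad \gamma=\frac{\lambda\lambda_0}{2a}.
\]
Introduce the forecasts
\[
Y^\alpha_t=\E_t\int_0^\infty\alpha e^{-\alpha s}X_{t+s}\dif s,\qquad
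Z^\alpha_t=X_t-Y^\alpha_t=\E_t\sum_{t_k>t}s_ke^{-\alpha(t_k-t)}-\frac r\alpha ,
\]
and define $Y^\beta$ and $Z^\beta$ in the same way. Thus $Z^\alpha$ is the expected discounted selling in excess of its mean.

\begin{prop}\label{prop:minor}
For every algorithm, Problem~\ref{pb:minor} has a unique equilibrium,
\[
Q_t=-\frac{\lambda_0r}{2\phi}-\frac{\lambda_0}{2a}\int_0^\infty e^{-\beta s}Z^\alpha_{t-s}\dif s .
\]
The major trader's cost is $J=\phi_0\E[X^2]+\gamma\Lambda$, where $\Lambda=\E[Z^\alpha Z^\beta]$.
\end{prop}

The front-running loss $\gamma\Lambda$ depends only on what can be forecast. If everything can be forecast, equal spacing is best.

\begin{prop}\label{prop:announced}
For all parameters, $\mathrm{TWAP}(\tau)$ is the unique minimizer of $J$ among pre-announced $\tau$-admissible algorithms. Its cost is $J_\per(\tau)=r^2\tau^2(\phi_0/12+\gamma\Lambda_\per)$, where
\[
\Lambda_\per=\frac{\coth(\alpha\tau/2)+\coth(\beta\tau/2)}{2(\alpha+\beta)\tau}-\frac1{\alpha\beta\tau^2}=\frac1{12}+O(\tau^2).
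\]
\end{prop}

The two propositions are proved in Sections~\ref{sec:pfminor} and~\ref{sec:pfann}.

\section{Periodic and Randomized Phases}\label{sec:main}

In all limits below, $a,\phi,\lambda,\lambda_0$ and $r$ are fixed.

\subsection{When Periodic Trading Is Optimal}

\begin{thm}[Phase Transition]\label{thm:transition}
For all $a,\phi,\lambda,\lambda_0,\tau>0$ there is a number $\phi_c(\tau)\in(0,\infty)$, independent of $r$, with the following properties.
\begin{enumerate}
\item[(i)] If $\phi_0\ge\phi_c(\tau)$, then $\mathrm{TWAP}(\tau)$ solves Problem~\ref{pb:major}. If $\phi_0>\phi_c(\tau)$, it is the only solution.
\item[(ii)] If $\phi_0<\phi_c(\tau)$, some $\tau$-admissible algorithm is strictly cheaper than every pre-announced $\tau$-admissible algorithm.
\item[(iii)] $\phi_c(\tau)\le19\gamma\sqrt{(1\vee\alpha\tau)(1\vee\beta\tau)}$, and $\liminf_{\tau\to\infty}\phi_c(\tau)/\tau>0$.
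\end{enumerate}
\end{thm}

At high frequency the threshold is far below the bound in (iii), and its leading term is explicit.

\begin{thm}[High-Frequency Threshold]\label{thm:sharp}
As $\tau\to0$,
\[
\frac{\phi_c(\tau)}{\phi_*(\tau)}\to1,\qquad\text{where}\quad \phi_*(\tau)=\frac{\lambda\lambda_0\phi}{8a^2}\,\tau^2 .
\]
\end{thm}

Fix $\phi_0$. By these two theorems, for all small $\tau$ the optimum is exactly periodic, and any random perturbation of it raises the cost. The minor traders then front-run every order, and their trading rate is $\tau$-periodic too. For all large $\tau$ the major trader prefers to randomize. This agrees qualitatively with the short periods found in \cite{HS,WZD}.

The period itself need not be imposed.

\begin{cor}[Endogenous Period]\label{cor:fixed}
Fix all parameters, including $\phi_0$. Remove the constraint on $n$ and charge a fixed cost $K$ per order. For every sufficiently small $K>0$, the unique minimizer of $J+Kn$ over all algorithms is $\mathrm{TWAP}(\tau_K)$, where
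\[
\tau_K\sim\Big(\frac{6K}{(\phi_0+\gamma)r^2}\Big)^{1/3}\qquad(K\to0).
\]
\end{cor}

See Sections~\ref{sec:pf1}--\ref{sec:pfcor} for the proofs.

\subsection{How to Randomize}

Let $J_{\mathrm{opt}}(\tau)$ be the infimum in Problem~\ref{pb:major}. A family of $\tau$-admissible algorithms is \emph{asymptotically optimal} if $J/J_{\mathrm{opt}}(\tau)\to1$ as $\tau\to0$. We describe gaps and sizes under the Palm measure, which is the law seen from a typical order.

\begin{thm}[Optimal Randomization]\label{thm:melt}
Fix $d\in(0,1)$, put $\phi_0=d^4\phi_*(\tau)$, and let $\tau\to0$.
\begin{enumerate}
\item[(i)] $J_{\mathrm{opt}}(\tau)/J_\per(\tau)\to1-(1-d)^3(1+3d)$.
\item[(ii)] The dead-time algorithm with parameters $d$ and $\rho=\phi\tau^2d^2/(2a)$ is asymptotically optimal.
\item[(iii)] For every asymptotically optimal family, $n\tau\to1$ and $s_0/(r\tau)\to1$ in $L^1$. The finite-dimensional distributions of $(\ell_k/\tau)_k$ converge to those of $(d+(1-d)\mathcal E_k)_k$, with independent standard exponential variables $\mathcal E_k$.
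\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:pf3}. To leading order, the trader randomizes her times and keeps her sizes constant. The limit interpolates between a lattice at $d=1$ and a Poisson process at $d=0$. For $d<1$ it is a renewal process with a gap density, so the spectral lines of the periodic schedule are replaced by a continuous spectrum. Table~\ref{tab} shows that the gain appears slowly as the threshold is crossed.

\begin{table}[ht]\centering
\begin{tabular}{lcccc}\toprule
$\phi_0/\phi_*(\tau)$ & $1$ & $1/2$ & $1/16$ & $1/256$\\ \midrule
Dead time as a fraction of $\tau$ & $1$ & $0.84$ & $0.5$ & $0.25$\\
Saving over TWAP & $0$ & $1.4\%$ & $31\%$ & $74\%$\\ \bottomrule
\end{tabular}
\caption{Values of the limiting formulas in Theorem~\ref{thm:melt}.}\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}

We often use the fact that a stationary integrable process has zero expected increment. All stochastic integrals below are true martingales, because the integrators are square-integrable martingales and the integrands have square-integrable suprema on bounded intervals.

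\subsection{Proof of Proposition~\ref{prop:minor}}\label{sec:pfminor}

Put $b=\beta-\alpha$ and $\theta^2=\alpha\beta$. The definition of $Y^\alpha$ gives $\dif Y^\alpha=-\alpha Z^\alpha\dif t+\dif M$, where $M$ is a square-integrable martingale with stationary increments. Let $m=\E[(M_1-M_0)^2]$, and define
\[
w_t=\int_0^\infty e^{-\beta s}Z^\alpha_{t-s}\dif s,\qquad u=Z^\alpha-\beta w,\qquad A=Y^\alpha+\alpha w .
\]
Then $X=u+bw+A$, and
\begin{equation}\label{eq:state}
\begin{gathered}
\dif u=(r-bu+\theta^2w)\dif t-\dif M-\sum_ks_k\,\delta_{t_k}(\dif t),\\
\dif w=u\dif t,\qquad \dif A=-\theta^2w\dif t+\dif M .
\end{gathered}
\end{equation}

Problem~\ref{pb:minor} is strictly convex. So $(Q,v)$ is an equilibrium if and only if
\[
\E\big[(2av+\lambda_0X)\pi'+(2\phi Q+\lambda_0r-\lambda v)\pi\big]=0
\]
for all stationary, adapted, square-integrable $(\pi,\pi')$. For the stated $Q$ we have $v=-\lambda_0u/(2a)$, and the left side equals $\lambda_0\E[(A+bw)\pi'+(bu-\theta^2w)\pi]$. This is $\lambda_0$ times the mean drift of $(A+bw)\pi$, so it vanishes.

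Let $(\pi,\pi')$ be the difference of two equilibria. Subtracting their conditions and using $\E[\pi\pi']=0$ gives $a\|\pi'\|^2+\phi\|\pi\|^2=0$. This proves uniqueness.

Finally, $-\lambda\E[Xv]=\gamma\E[Xu]$. By stationarity, $\beta\E[Xw]=\int_0^\infty\beta e^{-\beta s}\E[X_sZ_0^\alpha]\dif s=\E[Z^\alpha Y^\beta]$. Hence $\E[Xu]=\E[Z^\alpha Z^\beta]$.\qed

\medskip
For later use, note that stationarity of $w^2$, $wA$ and $A^2$ gives
\begin{equation}\label{eq:mom}
\E[uw]=0,\qquad \E[uA]=\theta^2\E[w^2],\qquad m=2\theta^2\E[wA].
\end{equation}
Substituting $X=u+bw+A$, we obtain
\begin{equation}\label{eq:LX}
\Lambda=\E[u^2+\theta^2w^2],\qquad \E[X^2]=\E\big[u^2+(b^2+2\theta^2)w^2+A^2\big]+\frac{bm}{\theta^2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:announced}}\label{sec:pfann}

\paragraph{Units.} From now on we measure time in units of $\tau$ and shares in units of $r\tau$. Then $r=1$, and admissibility means $n\le1$. The symbols $\alpha,\beta,b,\theta$ now denote the earlier quantities multiplied by $\tau$. In these units $J=r^2\tau^2(\phi_0\E[X^2]+\gamma\Lambda)$, with the original $r$ in the prefactor, and $\phi_*=\gamma\theta^2/4$.

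Let $\E^0$ be the Palm expectation, under which $t_0=0$. For stationary $\xi$, the inversion formula \cite{BB} states that $\E[\xi]=n\E^0\int_0^{\ell_0}\xi_t\dif t$. In particular $n\E^0[\ell_0]=1$. Stationarity of $X$ gives $n\E^0[s_0]=1$.

For $t\in[t_k,t_{k+1})$, let $\zeta=t-t_k$ be the age and $\ell=\ell_k$ the current gap. Write $X=\zeta-\ell/2+L$, where $L$ is constant on each gap. Then $\E[X^2]=\E[L^2]+n\E^0[\ell_0^3]/12$. Since $\ell^3-3\ell+2=(\ell-1)^2(\ell+2)$,
\begin{equation}\label{eq:defect}
\E[X^2]+\frac n6=\frac14+D_1+D_2,\qquad D_1=\E[L^2],\quad D_2=\frac n{12}\E^0\big[(\ell_0-1)^2(\ell_0+2)\big].
\end{equation}
Only TWAP has $D_1=D_2=0$. Thus every admissible algorithm satisfies $\E[X^2]\ge1/12+D_1+D_2$, and only TWAP has $\E[X^2]=1/12$.

Let $\hat Y^\alpha$ and $\hat Z^\alpha$ be defined like $Y^\alpha$ and $Z^\alpha$, but without the conditional expectation. For a pre-announced algorithm the two versions agree. The proposition therefore follows from \eqref{eq:defect} and the next lemma.

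\begin{lemma}\label{lem:pf}
Every admissible algorithm has $\E[\hat Z^\alpha\hat Z^\beta]\ge\Lambda_\per$, with equality for TWAP.
\end{lemma}

\begin{proof}
We have $(\hat Y^\alpha)'=-\alpha\hat Z^\alpha$. So $\hat Z^\alpha-\hat Z^\beta$ is absolutely continuous with derivative $\alpha\hat Z^\alpha-\beta\hat Z^\beta$. Stationarity of its square gives
\[
(\alpha+\beta)\E[\hat Z^\alpha\hat Z^\beta]=\alpha\|\hat Z^\alpha\|^2+\beta\|\hat Z^\beta\|^2 .
\]
Put $c=\coth(\alpha/2)/(2\alpha)$. For TWAP, $\hat Z^\alpha=e^{\alpha\zeta}/(e^\alpha-1)-1/\alpha$, so $\|\hat Z^\alpha\|^2=c-\alpha^{-2}$. It suffices to show that this value is a lower bound in general; the same argument then applies to $\beta$.

Consider the continuous, bounded, stationary process
\[
\pi=c\,\frac{\cosh(\alpha(\zeta-\ell/2))}{\cosh(\alpha\ell/2)}-\frac1{\alpha^2}.
\]
Since $\E[X\pi']=\E[\hat Z^\alpha(\pi'+\alpha\pi)]$ and $\E[\pi\pi']=0$,
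\[
\|\hat Z^\alpha\|^2\ge\E\big[2X\pi'-\pi'^2-\alpha^2\pi^2\big].
\]
Integrate the expression in brackets over one gap. The level $L$ drops out, because $\pi$ has equal values at the two ends. The result is $(2c-\alpha^{-2})\ell-2c^2\alpha\tanh(\alpha\ell/2)$. By concavity and $n\le1$,
\[
n\E^0[\tanh(\alpha\ell_0/2)]\le n\tanh(\alpha/(2n))\le\tanh(\alpha/2).
\]
Hence $\|\hat Z^\alpha\|^2\ge2c-\alpha^{-2}-2c^2\alpha\tanh(\alpha/2)=c-\alpha^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transition}}\label{sec:pf1}

Define
\begin{equation}\label{eq:phic}
\phi_c=\gamma\sup\frac{\Lambda_\per-\Lambda}{\E[X^2]-1/12},
\end{equation}
where the supremum is over admissible algorithms other than TWAP. Parts (i) and (ii) follow from this definition and Proposition~\ref{prop:announced}. It remains to bound $\phi_c$.

\medskip\noindent\underline{Step 1: the upper bound.}
The errors $\hat Y^\alpha-Y^\alpha$ and $\hat Y^\beta-Y^\beta$ are orthogonal to $\F_t$ at time $t$. By Lemma~\ref{lem:pf},
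\[
\Lambda_\per-\Lambda\le\E[\hat Z^\alpha\hat Z^\beta]-\E[Z^\alpha Z^\beta]\le\|\hat Y^\alpha-Y^\alpha\|\,\|\hat Y^\beta-Y^\beta\| .
\]
So it suffices to prove
\begin{equation}\label{eq:pred}
\|\hat Y^\alpha-Y^\alpha\|^2\le19(1\vee\alpha)(D_1+D_2),
\end{equation}
together with the same bound for $\beta$. Set
\[
\eta(x)=\frac1\alpha-\frac x2\coth\frac{\alpha x}2,\qquad \Theta(s,x)=x\,\frac{e^{\alpha s}-1}{e^{\alpha x}-1},\qquad V=\eta(1)+\zeta-\Theta(\zeta,\ell).
\]
The process $V$ is continuous, stationary and square-integrable. Differentiation gives $V'=\alpha(V-X+f)$, where $f=L+\eta(\ell)-\eta(1)$. Hence $\hat Y^\alpha_t-V_t=\int_0^\infty\alpha e^{-\alpha s}f_{t+s}\dif s$. Since $|\eta'|\le1/2$,
\[
\|\hat Y^\alpha-V\|\le\|f\|\le\sqrt{D_1}+\sqrt{3D_2}.
\]

Next compare $V$ with the adapted process $V^\circ=\eta(1)+\zeta-\Theta(\zeta,1\vee\zeta)$. For $0\le s\le x$ we have $0\le\Theta\le s$ and $|\partial_x\Theta|\le\alpha\Theta\le\alpha xe^{-\alpha(x-s)}$. Integrate the second bound over $x$ between $1$ and $\ell$, and apply Minkowski's inequality. Together with the first bound, this gives
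\[
\int_0^\ell\big(\Theta(s,\ell)-\Theta(s,1\vee s)\big)^2\dif s\le\min\Big(\frac{\alpha(\ell^2-1)^2}8,\frac{\ell^3}3\Big)\le\frac{1\vee\alpha}2(\ell-1)^2(\ell+2).
\]
The last step uses the first entry of the minimum for $\ell\le3$, and the second for $\ell\ge3$. Thus $\|V-V^\circ\|^2\le6(1\vee\alpha)D_2$.

The conditional expectation $Y^\alpha$ is at least as close to $\hat Y^\alpha$ as $V^\circ$ is. Now \eqref{eq:pred} follows from Cauchy--Schwarz, since $1+(\sqrt3+\sqrt6)^2<19$.

\medskip\noindent\underline{Step 2: the dead-time algorithm.}
Write $\bar d=1-d$. Take the gaps of Example~\ref{eg:dead} from a stationary renewal process, and set
\[
X_t=\zl+\zeta+\xi^{(k)}\ \text{ on }[t_k,t_{k+1}),\qquad \xi^{(k)}=\sum_{j\ge1}(1-\rho)^j(\ell_{k-j}-1).
\]
This process obeys the rule for the sizes in Example~\ref{eg:dead}, and $n=1$. Since $\ell_k-1>-\bar d$, we have $s_{k+1}=1+\rho(\xi^{(k)}+\ell_k-1)>d\ge0$. So the algorithm is admissible.

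Decompose $X=z+\xi$, where $z=\zl+\min(\zeta,d)$ and $\xi=\xi^{(k)}+(\zeta-d)_+$. The age has density $1$ on $[0,d]$ and $e^{-(s-d)/\bar d}$ beyond. The variable $\xi^{(k)}$ is independent of the age, with mean zero and variance $\bar d^2(1-\rho)^2/(\rho(2-\rho))$. Consequently, uniformly in $\rho$,
\begin{equation}\label{eq:zmom}
\E[z]=0,\qquad \E[z^2]=\frac{d^3}3-\frac{d^4}4,\qquad \E[z\xi]=O(1),\qquad \E[\xi^2]=\frac{\bar d^2}{2\rho}+O(1).
\end{equation}

The pair $(\zeta,\xi)$ is Markov. Orders arrive at rate $h=\mathbf 1_{\{\zeta>d\}}/\bar d$, and an order sends $\xi$ to $(1-\rho)(\xi-\bar d)$. For fixed $d$, the generator $\G$ therefore satisfies
\begin{equation}\label{eq:gen}
\G z=1-h,\qquad \G\xi=-\rho h(\xi-\bar d),\qquad \G(z\xi)=(1-h)\xi+O(1+\rho|\xi|).
\end{equation}
Let $(\mathcal R_\alpha f)_t=\E_t\int_0^\infty e^{-\alpha s}f_{t+s}\dif s$. Then $\|\mathcal R_\alpha f\|\le\|f\|/\alpha$ and $f-\alpha\mathcal R_\alpha f=-\mathcal R_\alpha\G f$. In particular $Z^\alpha=-\mathcal R_\alpha\G X$, so
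\begin{equation}\label{eq:crude}
\Lambda\le\frac{\|\G X\|^2}{\alpha\beta}.
\end{equation}

\noindent\underline{Step 3: the lower bounds.}
For $d=0$ we have $\G X=-\rho(X-1)$ and $\|\G X\|^2=\rho/(2-\rho)$. By \eqref{eq:crude}, $\Lambda<\Lambda_\per$ for small $\rho$. Hence $\phi_c>0$.

Now let $\tau$ be large, and take $\rho=1$ and $\bar d=8(\alpha+\beta)/(\alpha\beta)$, which has order $1/\tau$. Then $\G X=1-h\zeta$ has mean zero, and $\|\G X\|^2\le\E[h^2\zeta^2]\le2/\bar d$. So $\Lambda\le1/(4(\alpha+\beta))$. On the other hand, $\Lambda_\per\ge1/(\alpha+\beta)-1/(\alpha\beta)$. Also $L=(\ell-1+\bar d^2)/2$, so $\E[X^2]-1/12=O(\bar d^2)$ by \eqref{eq:defect}. The ratio in \eqref{eq:phic} is therefore at least a positive constant times $\tau$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:pf2}

As $\tau\to0$, each of $\alpha,\beta,b,\theta$ is a fixed multiple of $\tau$. Put
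\[
g(d)=\frac{d^2}2-\frac{2d^3}3+\frac{d^4}4=\frac{1-(1-d)^3(1+3d)}{12}.
\]
We first show that randomization helps below $\phi_*$.

\begin{lemma}\label{lem:upper}
Fix $d\in(0,1)$, and let $\phi_0=d^4\phi_*$ and $\rho=\theta^2d^2/2$. Then the dead-time algorithm satisfies $J/(\gamma r^2\tau^2)\to g(d)$ as $\tau\to0$.
\end{lemma}

\begin{proof}
Write $Z^\alpha=z-\alpha\mathcal R_\alpha z+\Delta$, where $\Delta=\xi-\alpha\mathcal R_\alpha\xi=-\mathcal R_\alpha\G\xi$. The process $z$ is ergodic and centered, and its law does not depend on $\tau$. By the mean ergodic theorem, $\|\alpha\mathcal R_\alpha z\|\to0$.

By \eqref{eq:gen}, $-\G\xi=\rho\xi-\rho\,\G(z\xi)+O(\rho+\rho^2|\xi|)$. Apply $\mathcal R_\alpha$, and use $\|\mathcal R_\alpha\G(z\xi)\|\le2\|z\xi\|=O(\rho^{-1/2})$. In $L^2$ this gives
\[
\Delta=\frac\rho\alpha(\xi-\Delta)+O\Big(\sqrt\rho+\frac\rho\alpha\Big).
\]
Since $\rho$ has order $\tau^2$, we get $Z^\alpha=z+\rho\xi/\alpha+o(1)$ in $L^2$. The same holds for $\beta$. By \eqref{eq:zmom},
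\[
\Lambda\to\frac{d^3}3-\frac{d^4}4+\frac{d^2\bar d^2}4,\qquad \frac{\phi_0}\gamma\E[X^2]=\frac{d^4\theta^2}4\E[X^2]\to\frac{d^2\bar d^2}4 .
\]
The two limits add up to $g(d)$.
\end{proof}

With the same $\phi_0$, we have $J_\per/(\gamma r^2\tau^2)\to1/12>g(d)$. Letting $d\uparrow1$ gives $\liminf\phi_c/\phi_*\ge1$.

For the converse, define $\kappa$ by $\phi_0/(\phi_0+\gamma)=\theta^2/\kappa^2$, and put $\mathcal J=J/((\phi_0+\gamma)r^2\tau^2)$. By \eqref{eq:LX},
\begin{equation}\label{eq:calJ}
\mathcal J=\E\Big[u^2+\theta^2\Big(pw^2+\frac{A^2}{\kappa^2}\Big)\Big]+\frac{bm}{\kappa^2},\qquad p=1+\frac{b^2+\theta^2}{\kappa^2}.
\end{equation}

\begin{lemma}\label{lem:cal}
Fix $\kappa\in(0,2)$. For every sufficiently small $\tau$ there is $K>0$ such that TWAP minimizes $\mathcal J+Kn$ over all algorithms, admissible or not.
\end{lemma}

Admissible algorithms have $n\le1$, and TWAP has $n=1$. So the lemma gives $\phi_c\le\gamma\theta^2/(\kappa^2-\theta^2)$ for small $\tau$. Letting $\kappa\uparrow2$ gives $\limsup\phi_c/\phi_*\le1$. This proves the theorem.

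\begin{proof}[Proof of Lemma~\ref{lem:cal}]
Choose $\mu\in(1/2,1/\kappa)$. Write $y=(w,A)$, and set
\[
B(y)=pw^2-2\mu wA+\frac{A^2}{\kappa^2},\qquad \mathcal L(u,y)=u^2+\theta^2B(y).
\]
The form $B$ is positive definite, uniformly for small $\tau$. By \eqref{eq:mom} and \eqref{eq:calJ},
\begin{equation}\label{eq:JL}
\mathcal J\ge\E[\mathcal L]+\mu m,\qquad\text{with equality if }m=0 .
\end{equation}
By \eqref{eq:state}, the state $(u,w,A)$ has drift $f=(1-bu+\theta^2w,\,u,\,-\theta^2w)$. The martingale moves it in the direction $\mathbf v=(-1,0,1)$, and an order changes only $u$.

We will construct constants $\bar h$ and $K>0$, and a smooth function $U$ with bounded first and second derivatives, such that everywhere
\begin{enumerate}
\item[(a)] $\partial^2_{\mathbf v}U\ge-2\mu$;
\item[(b)] $|U(u,y)-U(u',y)|\le K$;
\item[(c)] $H:=\mathcal L+\nabla U\cdot f-\bar h\ge0$.
\end{enumerate}
Moreover, $H$ will vanish along the TWAP orbit, and each TWAP order will lower $U$ by exactly $K$.

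These properties suffice. Apply It\^o's formula to $U$ on $[0,1]$ and take expectations. At an order time, split the jump of the state into the jump of $M$ followed by the order. By (a), the second-order terms contribute at least $-\mu m$. By (b), the orders contribute at least $-Kn$. Stationarity gives $\E[\nabla U\cdot f]\le\mu m+Kn$. With (c) and \eqref{eq:JL}, we obtain $\mathcal J+Kn\ge\bar h$. For TWAP, $m=0$ and every step is an equality.

\medskip\noindent\underline{Step 1: the periodic orbit.}
Let $(\bar u,\bar y)(t)$ be the state under TWAP during one period, timed so that $X_t=t$ for $|t|<1/2$. It solves the differential equation with vector field $f$, and we extend it as a solution to $[-1,1]$. It satisfies $\bar y(1/2)=\bar y(-1/2)$. The processes $Y^\alpha$, $\bar w$ and $\bar A$ have mean zero over the period.

Since $|(Y^\alpha)'|\le\alpha$, we have $|Y^\alpha|\le\alpha$. Since $\|u\|\le\|X\|$ by \eqref{eq:LX}, we have $|\bar w|\le1$ during the period. Hence
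\[
\bar u=t+O(\tau),\qquad \bar y=O(1).
\]
By the differential equation, these bounds hold in every $C^k$ norm on $[-1,1]$. The same is true of the bounds in Steps 2 and 3.

\medskip\noindent\underline{Step 2: the adjoint.}
Consider the equation $-P'=\nabla\mathcal L+(Df)^\top P$ along this orbit. In coordinates,
\[
-P_u'=2\bar u-bP_u+P_w,\qquad -P_w'=\theta^2\big(\partial_wB(\bar y)+P_u-P_A\big),\qquad -P_A'=\theta^2\partial_AB(\bar y).
\]
Start from $P(-1/2)=(0,c)$, with $c=(c_w,c_A)$. We want to choose $c$ so that $P(1/2)=(0,c)$. The linear function $\nabla B(\bar y)$ has mean zero over the period. So the conditions are
\[
P_u(1/2)=0,\qquad \int_{-1/2}^{1/2}(P_u-P_A)\dif t=0 .
\]
These are two affine equations in $c$. Up to errors $O(\tau)$ in their coefficients, they read $c_w=0$ and $1/6-c_w/2-c_A=0$. For small $\tau$ they have a solution $c=(0,1/6)+O(\tau)$. It follows that
\[
P_u=\tfrac14-t^2+O(\tau),\qquad (P_w,P_A)=c+\theta^2G,\qquad G=O(1),
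\]
and both $P_u$ and $G$ vanish at $t=\pm1/2$. The Hamiltonian $\bar h=\mathcal L+P\cdot f$ is constant along the orbit, and $\bar h=1/4+O(\tau)$.

\medskip\noindent\underline{Step 3: the function $U$.}
Use $u\in[-3/4,3/4]$ as the parameter along the orbit, so that $\bar y$, $P_u$ and $G$ become functions of $u$. Let $u^\pm=\bar u(\pm1/2)$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'=P_u+\theta^2G\cdot\bar y'$. With $\Phi_0(u)=u/4-u^3/3$,
\[
\Phi=\Phi_0+O(\tau),\qquad \Phi'(u^\pm)=0,\qquad G(u^\pm)=0 .
\]

Fix a small $\epsilon\in(0,1/12)$ with $1+4\epsilon<2\mu$. Choose a smooth odd function $F_0$ on $\R$ with $|F_0''|\le1+4\epsilon$ such that
\begin{itemize}
\item $F_0=\Phi_0$ for $|u|\le1/2+\epsilon$;
\item $\Phi_0'<F_0'\le0$ for $|u|>1/2+\epsilon$;
\item $F_0'=0$ for $|u|\ge1/2+3\epsilon$.
\end{itemize}
On $[1/2,\infty)$ this function falls by only $O(\epsilon^2)$. So its maximum $1/12$ is attained at $1/2$, and it stays away from $1/12$ outside any neighborhood of that point. The same holds for its minimum at $-1/2$.

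Let $\psi$ be a smooth cutoff that equals $1$ for $|u|\le1/2+2\epsilon$ and $0$ for $|u|\ge1/2+3\epsilon$. Let $\chi_1:\R^2\to\R^2$ be smooth, compactly supported, and equal to the identity near $0$. For a constant $N\ge1$ chosen below, put $e=y-\bar y(u)$ and $\chi=N\chi_1(e/N)$. Define
\[
U=F_0(u)+c\cdot y+\psi(u)\big[\Phi(u)-\Phi_0(u)+\theta^2G(u)\cdot\chi-\theta^3u|\chi|^2\big],\qquad K=\Phi(u^+)-\Phi(u^-).
\]
Then $K=1/6+O(\tau)$. For fixed $N$, the last term of $U$ is $O(\tau)$ in $C^2(\R^3)$. So (a) holds for small $\tau$.

\medskip\noindent\underline{Step 4: proof of (b).}
If $|u-1/2|\le\epsilon$, then $\Phi''\le-1/2$ and $|G(u)|\le C|u-u^+|$. For small $\tau$,
\[
U-c\cdot y\le\Phi(u^+)-\tfrac14(u-u^+)^2+C\theta^2|u-u^+|\,|\chi|-\tfrac14\theta^3|\chi|^2\le\Phi(u^+).
\]
For all other $u$ the same upper bound holds, because $U-c\cdot y=F_0+O(\tau)$. In the same way, $U-c\cdot y\ge\Phi(u^-)$. This proves (b). A TWAP order moves $u$ from $u^+$ to $u^-$ with $e=0$, so it lowers $U$ by exactly $K$.

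\medskip\noindent\underline{Step 5: proof of (c).}
Suppose first that $|u|\le1/2+2\epsilon$. Put $U_1=U-F_0+\Phi_0$ and $H_1=\mathcal L+\nabla U_1\cdot f-\bar h$. By the definition of $\Phi$, we have $\nabla U_1=P$ on the curve $\{e=0\}$. On this curve $H_1=0$, and
\[
\nabla H_1=\nabla\mathcal L+(Df)^\top P+P'=0 .
\]
We now bound the Hessian of $H_1$ in $y$, for fixed $u$.
\begin{itemize}
\item The term $\mathcal L$ contributes at least $4c_0\theta^2$ times the identity, for a fixed $c_0>0$.
\item The terms $\Phi+c\cdot y$ of $U_1$ contribute nothing, since $f$ is affine.
\item The term $\theta^2G\cdot\chi$, paired with the part $(1-bu,u,0)$ of $f$, contributes only through the second and third derivatives of $\chi$. This is at most $C\theta^2/N$, with $C$ independent of $N$.
\item All remaining terms carry a factor $\theta^3$ or $\theta^4$ and vanish for $|y|\ge CN$. They contribute at most $C_N\theta^3$.
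\end{itemize}
Choose $N$ large, and then $\tau$ small. The Hessian is then at least $2c_0\theta^2$ times the identity, so $H_1\ge c_0\theta^2|e|^2$.

Let $\omega=F_0'-\Phi_0'$, which is nonnegative and bounded in this range of $u$. For small $\tau$,
\[
H=H_1+\omega(1-bu+\theta^2w)\ge c_0\theta^2|e|^2+\omega\big(\tfrac12-\theta^2|e|\big)\ge\frac\omega2-\frac{\theta^2\omega^2}{4c_0}\ge0 .
\]
On the TWAP orbit $e=0$ and $\omega=0$, so $H=0$ there.

Suppose now that $|u|\ge1/2+2\epsilon$. Then $u^2+F_0'-1/4\ge c_1(1+u^2)$ for some $c_1>0$. Also $\nabla U=(F_0',0,1/6)+O(\tau)$. For small $\tau$,
\[
H\ge c_1(1+u^2)-C\tau(1+|u|)+\theta^2\big(B(y)-C|w|\big)>0,
\]
because $B(y)-C|w|$ is bounded below.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fixed}}\label{sec:pfcor}

Let $\tau$ be small, and let $\phi_0'<\phi_0$ be the penalty for which $\kappa=1$. By Lemma~\ref{lem:cal}, TWAP minimizes $\phi_0'\E[X^2]+\gamma\Lambda$ plus a multiple of $n$. By \eqref{eq:defect}, it is the unique minimizer of $(\phi_0-\phi_0')(\E[X^2]+n/6)$. Add these two functionals and return to the original units. Then $\mathrm{TWAP}(\tau)$ is the unique minimizer of $J+K(\tau)n$, for some number $K(\tau)$.

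In particular, $\tau$ minimizes $\tau'\mapsto J_\per(\tau')+K(\tau)/\tau'$. By Proposition~\ref{prop:announced},
\[
K(\tau)=\tau^2J_\per'(\tau)=\tfrac16(\phi_0+\gamma)r^2\tau^3+O(\tau^5).
\]
This function is continuous, so it takes every small positive value.\qed

\subsection{Proof of Theorem~\ref{thm:melt}}\label{sec:pf3}

Here $\phi_0\to0$ and $\kappa\to2/d^2$. Consider any admissible algorithms for which $\mathcal J$ stays bounded as $\tau\to0$. By \eqref{eq:mom} and \eqref{eq:calJ},
\begin{equation}\label{eq:low}
\mathcal J\ge\E[u^2+\theta^2w^2],\qquad \mathcal J\ge\E[u^2]+\frac m\kappa .
\end{equation}
Hence $m$ is bounded, and the drift of $u$ is $1+\varepsilon$, where $\varepsilon=-bu+\theta^2w$ satisfies $\|\varepsilon\|\to0$.

\medskip\noindent\underline{Step 1: a sharp lower bound.}
Define a measure $\mathfrak m$ on $\R$ by
\[
\int\varphi\dif\mathfrak m=\E\Big[\int_0^1\varphi(u_t)\dif\langle M^c\rangle_t+\sum_{0<t\le1}2(\Delta M_t)^2\int_0^1(1-x)\,\varphi(u_{t-}-x\Delta M_t)\dif x\Big].
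\]
It has mass $m$. It is absolutely continuous, by the occupation time formula. Let $F$ have a bounded Lipschitz derivative. It\^o's formula for such functions \cite[Chapter IV]{Pro} and stationarity give
\begin{equation}\label{eq:ito}
\E\big[F'(u)(1+\varepsilon)\big]+\frac12\int F''\dif\mathfrak m=n\E^0\big[F(u_0+s_0)-F(u_0)\big].
\end{equation}
Here $u_0$ is the value just after the order at time $0$.

Put $\zu=\zl+d=d^2/2$, and choose $F$ with
\[
F'(x)=\begin{cases}\zl^2-x^2,&\zl\le x\le\zu,\\ d^2(\zl+1-x),&\zu\le x\le\zl+1,\\0,&\text{otherwise.}\end{cases}
\]
The second piece is tangent to the first at $\zu$. The following properties are elementary.
\begin{itemize}
\item $x^2+F'(x)-\zl^2\ge0$, with equality exactly on $[\zl,\zu]$.
\item $F''+d^2$ equals $2(\zu-x)$ on $(\zl,\zu)$, equals $0$ on $(\zu,\zl+1)$, and equals $d^2$ elsewhere.
\item $F$ increases strictly on $[\zl,\zl+1]$, by the amount $K=d^2/2-d^3/3$, and $\zl^2-K=g(d)$.
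\end{itemize}
Combining \eqref{eq:low} and \eqref{eq:ito}, we get
\begin{equation}\label{eq:slack}
\begin{split}
\mathcal J-g(d)+o(1)\ge{}&\E\big[u^2+F'(u)-\zl^2\big]+\frac12\int(F''+d^2)\dif\mathfrak m\\
&+n\E^0\big[K-F(u_0+s_0)+F(u_0)\big]+K(1-n).
\end{split}
\end{equation}
All four terms on the right are nonnegative, so $\liminf\mathcal J\ge g(d)$. Together with Lemma~\ref{lem:upper}, this proves (i) and (ii).

\medskip\noindent\underline{Step 2: the sizes.}
For an asymptotically optimal family, each of the four terms in \eqref{eq:slack} tends to zero. The first two give
\begin{equation}\label{eq:conc}
\mathrm{dist}(u,[\zl,\zu])\to0\ \text{in probability},\qquad \mathfrak m\big(\R\setminus[\zu-\epsilon,\zl+1]\big)\to0\ \text{ for every }\epsilon>0 .
\end{equation}
The fourth gives $n\to1$. The third shows that $(u_0-\zl)_+$ and $(\zl+1-u_0-s_0)_+$ tend to zero in Palm probability. So $(1-s_0)_+\to0$ in Palm probability, and hence in $L^1$, because $s_0>0$. Since $\E^0[s_0]=1/n\to1$, it follows that $s_0\to1$ in $L^1$. Therefore, in Palm probability,
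\begin{equation}\label{eq:ends}
u_0\to\zl,\qquad u_0+s_0\to\zl+1 .
\end{equation}

\noindent\underline{Step 3: the gaps.}
Fix $\nu>0$ and $\epsilon\in(0,d)$. Choose a bounded function $\varphi$ with a bounded Lipschitz derivative as follows. It is proportional to $e^{\nu x}$ on $(-\infty,\zu-\epsilon]$, it is affine on $[\zu-\epsilon,\zl+1]$, and $\varphi(\zl+1)=1$. Then $|\varphi'-\nu\varphi|\le\nu^2\epsilon$ on $(-\infty,\zu]$, and
\[
\varphi(\zl)=\frac{e^{-\nu(d-\epsilon)}}{1+\nu(\bar d+\epsilon)} .
\]
Let $\Xi_k=\exp(-\sum_{j=1}^{J_0}\nu_j\ell_{k-j})$, for a fixed integer $J_0\ge0$ and fixed $\nu_j\ge0$. This variable is $\F_{t_k}$-measurable and lies in $[0,1]$.

Apply It\^o's formula to the bounded stationary process that equals $\Xi_ke^{-\nu(t-t_k)}\varphi(u_t)$ on $[t_k,t_{k+1})$. As in \eqref{eq:ito},
\[
n\Big|\E^0\Big[\Xi_0\big(e^{-\nu\ell_0}\varphi(u_{t_1}+s_1)-\varphi(u_0)\big)\Big]\Big|\le\E\big|(\varphi'-\nu\varphi)(u)\big|+C\|\varepsilon\|+\frac12\int|\varphi''|\dif\mathfrak m .
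\]
By \eqref{eq:conc}, the right side has upper limit at most $\nu^2\epsilon$. The Palm measure is invariant under a shift of the index $k$, so \eqref{eq:ends} also applies at $t_1$. Letting $\tau\to0$ and then $\epsilon\to0$ gives
\[
\E^0\big[\Xi_0e^{-\nu\ell_0}\big]-\frac{e^{-\nu d}}{1+\nu\bar d}\,\E^0[\Xi_0]\to0 .
\]
The fraction is the Laplace transform of $d+\bar d\,\mathcal E_0$. By induction on $J_0$, the joint Laplace transforms of consecutive gaps converge to products of these factors. This proves (iii).\qed

\section{Conclusion}

In the stationary game studied here, periodic trading does not have to be assumed. A major trader who commits to her algorithm, and who knows that she will be front-run, chooses an exactly periodic schedule whenever her orders are frequent enough. When her tracking penalty is below the threshold, she gains by randomizing. In the high-frequency limit, the optimal timing is then a dead time followed by an exponential wait.

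Some questions remain open. We have bounds on $\phi_c(\tau)$ for every $\tau$, but its leading constant only as $\tau\to0$. Below the threshold, we identify the optimal algorithm only in that limit. Finally, our model has a single major trader, so it does not explain why different traders align their phases on round clock times.

\end{document}
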